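# Agnostic Learning of Disjunctions with Approximation Factor below $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the agnostic model a learning algorithm receives examples from an arbitrary distribution and has to compete with the best function in a given class. For disjunctions of $n$ Boolean variables, no efficient algorithm is expected to match the optimal error $\mathrm{OPT}$, and the basic question is how close one can get. The best known polynomial-time guarantee is $O(n^{1/3+\alpha})\cdot\mathrm{OPT}+\epsilon$ for any constant $\alpha>0$ (Awasthi, Blum and Sheffet, 2010). It has been open whether the exponent $1/3$ can be lowered.

We show that it can. We give a simple polynomial-time algorithm with error $O(n^{1/4}\log^{5/4}n)\cdot\mathrm{OPT}+\epsilon$. It repeatedly halves the set of examples on which each variable is active, using a score computed from pairwise co-occurrences. We then give a recursive version, also running in polynomial time, with error $O(n^{0.249})\cdot\mathrm{OPT}+\epsilon$. Under the Dense-vs-Random conjecture, no efficient algorithm that outputs a disjunction can achieve this factor.

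## 1 Introduction

Disjunctions are among the first functions that were shown to be PAC learnable [18]. The learner only needs to discard each literal that is satisfied by a negative example. This procedure relies heavily on the labels being exactly right, since a single bad example can eliminate every relevant literal. The agnostic model of Haussler [12] and Kearns, Schapire and Sellie [15] drops this assumption. Examples come from an arbitrary distribution over $\{0,1\}^n\times\{-1,1\}$, and the learner is compared with $\mathrm{OPT}$, the smallest error of a disjunction.

We say that an algorithm learns with *approximation factor* $K$ if it outputs a hypothesis with error at most $K\cdot\mathrm{OPT}+\epsilon$. The hypothesis can be any efficiently computable function. We study the smallest factor that can be achieved in polynomial time.

### 1.1 Prior Work

An efficient algorithm with factor 1 would give an efficient PAC learning algorithm for DNF formulas [15], and it is ruled out by an assumption on refuting random $k$-SAT [5]. Factor 1 can be achieved in time $2^{\tilde O(\sqrt n)}$ by polynomial regression [14]. Diakonikolas, Kane and Ren recently improved this to $2^{\tilde O(n^{1/3})}$ [7]. If the hypothesis must be a halfspace, then every constant factor is NP-hard [10]. Efficient algorithms are known for bounded (Massart) label noise [6], but they require each label to be correct with probability above $1/2$.

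In polynomial time, factor $O(n)$ is easy, and Winnow [16] gives factor $O(s)$ when the best disjunction has $s$ literals (see [1]). Peleg's algorithm for Red-Blue Set Cover gives factor $\tilde O(\sqrt n)$ [17]. Awasthi, Blum and Sheffet [1] obtained $O(n^{1/3+\alpha})$ for every constant $\alpha>0$. They designed a weak learner that works when $\mathrm{OPT}=O(n^{-1/3-\alpha})$ and applied agnostic boosting [11]. Their work left open whether a smaller exponent is possible, and to our knowledge their bound has not been improved. Table 1 summarizes these results.

| Approximation factor | Running time | References |
|---|---|---|
| $1$ | $2^{\tilde O(\sqrt n)}$ | [14] |
| $1$ | $2^{\tilde O(n^{1/3})}$ | [7] |
| $\tilde O(\sqrt n)$ | polynomial | [17] |
| $O(n^{1/3+\alpha})$ | polynomial for fixed $\alpha>0$ | [1] |
| $O(n^{1/4}\log^{5/4}n)$ | polynomial | this work |
| $O(n^{0.249})$ | polynomial | this work |

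Table 1: Distribution-independent agnostic learning of disjunctions. Running times are stated for constant $\epsilon$.

For *proper* learning, in which the output is a disjunction, the exponent $1/4$ is a conjectured barrier. Chlamtáč, Makarychev and Vakilian [4] give an $\tilde O(n^{1/3})$-approximation for Red-Blue Set Cover with $n$ sets. They also show that, under the Dense-vs-Random conjecture, no exponent below $1/4$ is achievable.

This lower bound carries over to proper learning. Represent each element by the indicator vector of the sets containing it. Make the red elements negative examples and the blue elements heavily weighted positive examples. Finally, add the all-zero point as a heavily weighted negative example, which excludes negated literals.

### 1.2 Our Results

We prove that disjunctions are agnostically learnable in polynomial time with factor $O(n^{1/4}\log^{5/4}n)$, and also with factor $O(n^{0.249})$ (Theorem 5.1). The second algorithm has a polynomial running time of very high degree. Its interest is that it passes the conjectured barrier for proper learning. We do not determine the optimal exponent. In particular, it remains open whether factor $n^{\alpha}$ is achievable for every $\alpha>0$.

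As in [1], the main task is weak learning. We construct a polynomial-size list of subsets of the domain and show that, if $\mathrm{OPT}\le\delta$, the label is noticeably biased on one of them. Suppose that it is not. Then about half of every listed set on which the best disjunction is true consists of mislabeled examples. These examples have total probability at most $\delta$, so the sets must overlap heavily.

To see informally how this is used, suppose that each variable equals 1 with probability $\pi$ and that about $1/\pi$ variables are relevant. For a relevant variable $j$, consider the vector $\mathbf E[x\mid x_j=1]$.

- Because of the overlap, its entries on the relevant variables add up to at least about $1/\delta$.
- After a suitable pruning step, its squared norm is at most about $\delta\pi n$.

Its squared cosine with the indicator vector of the relevant variables is therefore at least about $1/(\delta^3n)$. On the other hand, a counting argument shows that this squared cosine is at most about $\delta$. Hence $\delta$ is at least about $n^{-1/4}$.

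The counting argument is a localized form of the degree truncation used in [17, 1]. Locating a hidden set through the neighborhoods of its members is familiar from algorithms for dense subgraphs (e.g. [2]). The main new ingredient is the pruning step and the norm bound that it yields (Section 3). In Section 4 we show that the counting argument can be nearly tight only if most variables can be discarded at little cost, which gives the smaller exponent. Section 5 converts the weak learners into strong ones.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, $X=\{0,1\}^n$ and $X_i=\{x\in X: x_i=1\}$. For $S\subseteq[n]$, the monotone disjunction $f_S$ equals $1$ on $\bigcup_{i\in S}X_i$ and $-1$ elsewhere. We assume that $n$ exceeds a sufficiently large constant, which can be arranged by adding variables that are always 0. Throughout,
$$L=\lceil\log_2(4n^2)\rceil,\qquad \gamma=n^{-4}.$$

For a vector $\lambda$ and a set of indices $U$, let $\lambda(U)=\sum_{i\in U}\lambda_i$. The *level sets* of a non-negative vector $v$ are the sets $U_t=\{z:v(z)>t\}$ for $t\ge0$. Suppose that $v$ has at most $n$ entries, sorted as $v_{(1)}\ge v_{(2)}\ge\cdots$. Then
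$$\langle\lambda,v\rangle=\int_0^\infty\lambda(U_t)\,dt,\qquad \int_0^\infty\sqrt{|U_t|}\,dt=\sum_k v_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt L\,\|v\|_2. \tag{1}$$
The inequality follows from Cauchy-Schwarz, since $\sqrt k-\sqrt{k-1}\le1/\sqrt k$ and $\sum_{k\le n}1/k\le L$.

### 2.1 Agnostic Learning

For a distribution $D$ over $X\times\{-1,1\}$, let $\mathrm{err}_D(h)=\mathbf{Pr}_D[h(x)\ne y]$. An algorithm *agnostically learns a class $C$ with factor $K$* if the following holds for every $D$ and $\epsilon>0$. Given random examples from $D$, with probability at least $2/3$ it outputs a circuit $h$ such that
$$\mathrm{err}_D(h)\le K\cdot\min_{f\in C}\mathrm{err}_D(f)+\epsilon.$$
It is *efficient* if it runs in time polynomial in $n$ and $1/\epsilon$. By introducing a new variable for each negated literal, it suffices to consider monotone disjunctions.

### 2.2 Tests and Coverage

In Sections 3 and 4, $D$ is an explicitly given distribution, namely a list of examples with integer weights. A *test* is a set $T\subseteq X$. We write $D(T)=\mathbf{Pr}_D[x\in T]$ and call $T$ *balanced* if $|\mathbf E_D[y\cdot 1_T(x)]|\le\gamma$. The goal of a weak learner is to find a test that is not balanced.

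For the analysis we fix a set $S$ and a number $\delta\ge1/n$ such that $\mathrm{err}_D(f_S)\le\delta$. The algorithms do not know $S$. Define the measure
$$Q(T)=\mathbf{Pr}_D[x\in T,\ f_S(x)=1,\ y=-1].$$
Then $Q(T)\le D(T)$ and $Q(X)\le\delta$. If $f_S=1$ on $T$, then $D(T)=2Q(T)+\mathbf E_D[y\cdot1_T]$. Therefore
$$D(T)\le2Q(T)+\gamma\quad\text{whenever $T$ is balanced and $T\subseteq X_i$ for some $i\in S$.}\tag{2}$$

The *coverage* of $V\subseteq[n]$ is $\mathrm{cov}(V)=D\big(\bigcup_{i\in S\cap V}X_i\big)$. If the test $X$ is balanced and $\delta\le1/8$, then
$$\mathrm{cov}([n])\ge(1-\gamma)/2-\delta\ge1/4.\tag{3}$$

## 3 Weak Learning from Co-occurrences

In this section we find an unbalanced test whenever some disjunction has error slightly below $n^{-1/4}$. We begin with the counting argument.

**Definition 3.1** *Let $U\subseteq[n]$ and let $(G_z)_{z\in U}$ be a family of sets with $G_z\subseteq X_z$. Let $N(x)=|\{z\in U:x\in G_z\}|$. The* counting tests *of the family are the sets $G_i\cap\{x:N(x)\le r\}$ for $i\in U$ and $r\in[n]$.*

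**Lemma 3.2** *Suppose that $D(G_z)\le p$ for all $z\in U$ and that all counting tests of the family are balanced. Then $\mu=D\big(\bigcup_{i\in S\cap U}G_i\big)$ satisfies $\mu^2\le12\,\delta p\,|U|$.*

**Proof:** Assume that $\mu>0$ and let $r=2p|U|/\mu$. Since $\mu\le p|U|$, we have $r\ge2$. Since $\mathbf E_D[N]\le p|U|$, Markov's inequality gives $\mathbf{Pr}_D[N>r]\le\mu/2$.

The sets $T_i=G_i\cap\{N\le r\}$ are counting tests, with parameter $\min\{n,\lfloor r\rfloor\}$. Those with $i\in S\cap U$ together cover probability at least $\mu/2$, and no point lies in more than $r$ of them. By (2) and $n\gamma\le\delta$,
$$\mu/2\le\sum_{i\in S\cap U}D(T_i)\le2\sum_{i\in S\cap U}Q(T_i)+n\gamma\le 3r\delta=6\delta p|U|/\mu .$$
∎

### 3.1 The Pruning Procedure

The procedure has two parameters, a non-empty set $V\subseteq[n]$ and a number $c\in[1/n,1]$. In this section we only need $V=[n]$ and $c=1/4$. The general case is used in Section 4.

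For each $i\in V$ the procedure builds sets $X_i=P_i^0\supseteq P_i^1\supseteq\dots\supseteq P_i^L$ with $D(P_i^\ell)\le2^{-\ell}$. At *stage* $\ell\in\{0,\dots,L-1\}$ it sets
$$\pi=2^{-\ell},\qquad A=4L|V|\pi/c,$$
and performs the following steps.

1. Let $H$ be the set of points that lie in more than $A$ of the sets $P_i^\ell$. Let $R_i=P_i^\ell\setminus H$.
2. Define the *score* of a point $x$ for $i$ by
$$\mathrm{sc}_i(x)=\sum_{z\in V:\ x\in R_z}D(R_i\cap R_z).$$
3. If $D(R_i)\le\pi/2$, let $\theta_i=\infty$. Otherwise we say that $i$ is *split*, and we let $\theta_i$ be the smallest number for which $B_i=R_i\cap\{\mathrm{sc}_i\le\theta_i\}$ satisfies $D(B_i)>\pi/2$.
4. Let $P_i^{\ell+1}=R_i\cap\{\mathrm{sc}_i<\theta_i\}$.

The choice of $\theta_i$ ensures that $D(P_i^{\ell+1})\le\pi/2$. We omit the stage from the notation when it is fixed. At every stage, $\pi>1/(4n^2)$, each $R_z$ has probability at most $\pi$, and each point lies in at most $A$ of the sets $R_z$.

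For each split index $j$ we define the *co-occurrence vector* $v_j\in\mathbb R^V$ by
$$v_j(z)=D(B_j\cap R_z).$$

**Definition 3.3** *The list $\mathcal T(V,c)$ consists of $X$ and the following tests from every stage:*

- *$R_i\cap R_z$ for all $i,z\in V$;*
- *$B_j$ for every split $j$;*
- *the counting tests of $(R_z)_{z\in U}$, for every split $j$ and every level set $U$ of $v_j$.*

This list has $O(n^4L)$ members and can be computed in polynomial time.

### 3.2 Analysis

We first show that, at some stage, the relevant variables with short co-occurrence vectors cover a substantial probability. The reason is that a point removed from $R_j$ has a score at least as large as that of every point of $B_j$. A single removed point with a small score therefore bounds the norm of $v_j$.

**Lemma 3.4** *Suppose that $\mathrm{cov}(V)\ge c$ and all tests in $\mathcal T(V,c)$ are balanced. Then there are a stage and pairwise disjoint sets $W_i\subseteq R_i$ $(i\in V)$, empty for $i\notin S$, such that the numbers $\lambda_i=D(W_i)$ satisfy:*

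1. *$\lambda(V)\ge c/(4L)$;*
2. *every $j$ with $\lambda_j>0$ is split, and $\|v_j\|_2^2\le48L^2\delta\pi^3|V|/c^2$.*

**Proof:** By Markov's inequality, $D(H)\le c/(4L)$ at each stage. The sets $H$ of all stages thus have total probability at most $c/4$. The sets $P_i^L$ have total probability at most $n2^{-L}\le c/4$. Every other point of $\bigcup_{i\in S\cap V}X_i$ is removed in step 4, at some stage and for some $i\in S\cap V$. Hence there is a stage $\ell$ at which
$$W=\bigcup_{i\in S\cap V}\big(R_i\setminus P_i^{\ell+1}\big)$$
has $D(W)\ge c/(2L)$. Fix this stage. Since some $R_i$ is non-empty, $A\ge1$.

For $i\in S\cap V$, inequality (2) gives $D(R_i\cap R_z)\le2Q(R_z)+\gamma$. The scores for all such $i$ are therefore bounded by a single function:
$$\mathrm{sc}_i(x)\le\sigma(x):=\sum_{z:\ x\in R_z}\big(2Q(R_z)+\gamma\big).$$
Each point lies in at most $A$ of the sets $R_z$, so $\sum_zQ(R_z)\le\delta A$. It follows that
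$$\mathbf E_D[\sigma]\le\pi(2\delta A+n\gamma)\le3\pi\delta A.$$
Let $\theta=12L\pi\delta A/c$. By Markov's inequality, $\mathbf{Pr}_D[\sigma>\theta]\le c/(4L)$.

Assign each point $x\in W$ with $\sigma(x)\le\theta$ to one index $i\in S\cap V$ for which $x\in R_i\setminus P_i^{\ell+1}$. Let $W_i$ be the set of points assigned to $i$. The assigned points have probability at least $c/(4L)$, which is the first property.

Now suppose that $W_j$ contains a point $x$. Then $j$ is split and $\theta_j\le\mathrm{sc}_j(x)\le\sigma(x)\le\theta$. Using $B_j\subseteq R_j$, we obtain
$$\|v_j\|_2^2\le\sum_zD(B_j\cap R_z)\,D(R_j\cap R_z)=\mathbf E_D[1_{B_j}\cdot\mathrm{sc}_j]\le\pi\theta_j\le\pi\theta.$$
Substituting the values of $\theta$ and $A$ gives the second property. ∎

Next we show that one of these vectors is large on the relevant variables.

**Lemma 3.5** *Fix a stage at which the tests $B_j$ are balanced. Let $\lambda\ne0$ be a non-negative vector supported on split indices in $S$. Then some $j$ with $\lambda_j>0$ satisfies*
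$$\langle\lambda,v_j\rangle\ge\lambda(V)\,\pi^2/(25\delta).$$

**Proof:** Let $g=\sum_i\lambda_i1_{B_i}$. By (2) and $\gamma\le\pi/10$, we have $Q(B_i)\ge(\pi/2-\gamma)/2\ge\pi/5$ whenever $\lambda_i>0$. Hence $\int g\,dQ\ge\lambda(V)\pi/5$. By Cauchy-Schwarz and $Q(X)\le\delta$,
$$\frac{\lambda(V)^2\pi^2}{25\delta}\le\int g^2\,dQ\le\mathbf E_D[g^2]=\sum_{j,i}\lambda_j\lambda_iD(B_j\cap B_i)\le\sum_j\lambda_j\langle\lambda,v_j\rangle .$$
The claim follows by averaging over $j$. ∎

The three lemmas together give our first weak learner.

**Theorem 3.6** *If some monotone disjunction has error at most $\delta=1/(200L^{5/4}n^{1/4})$ on $D$, then $\mathcal T([n],1/4)$ contains a test that is not balanced.*

**Proof:** Suppose that all the tests are balanced. By (3), Lemma 3.4 applies with $V=[n]$ and $c=1/4$. Fix the stage and the vector $\lambda$ that it gives, and let $j$ be the index given by Lemma 3.5.

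The sets $W_i$ are disjoint, so $\lambda(U)\le D\big(\bigcup_{i\in S\cap U}R_i\big)$ for every $U$. Lemma 3.2 then shows that $\lambda(U_t)\le\sqrt{12\delta\pi|U_t|}$ for every level set $U_t$ of $v_j$. By (1),
$$\left(\frac{c\pi^2}{100L\delta}\right)^2\le\langle\lambda,v_j\rangle^2\le12\delta\pi L\,\|v_j\|_2^2\le\frac{576L^3\delta^2\pi^4n}{c^2}.$$
The factor $\pi^4$ cancels, and we get $c^4\le576\cdot10^4\cdot L^5\delta^4n=0.0036$. This contradicts $c^4=1/256$. ∎

## 4 Weak Learning beyond the Exponent 1/4

Let $\beta$ be the real number for which $1/\beta=4+\beta^2/2$. Numerically, $0.248<\beta<0.2481$. Fix a positive integer $d\ge 2$ and let $\alpha=1/d$. In this section we find an unbalanced test whenever some disjunction has error at most $n^{-\beta-\alpha}$. We run the pruning procedure on many sets of variables, and analyze a set whose coverage is nearly maximal relative to its size.

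We first describe the additional tests. Fix $(V,c)$, a stage, a split index $j$, a level set $U$ of $v_j$, and $r\in\{1,2,4,\dots\}$ with $r\le n$. Define the *layer*
$$T=T_{U,r}=\big\{x:\ r\le|\{z\in U:x\in R_z\}|<2r\big\},$$
and define $u_T\in\mathbb R^V$ by $u_T(z)=D(T\cap R_z)$.

**Definition 4.1** *Let $c$ range over the powers of two in $[1/n,1]$, and let the stage, $j$, $U$ and $T$ range over all the choices above. The list $\mathcal T^+(V)$ consists of:*

- *the tests in $\mathcal T(V,c)$;*
- *the tests $R_i\cap T$ for $i\in U$;*
- *the counting tests of $(R_z\cap T)_{z\in U'}$, for every set of the form $U'=\{z\in U:u_T(z)\le t\}$.*

*The* children *of $V$ are the non-empty level sets of all the vectors $v_j$ and $u_T$. Let $\mathcal V_0=\{[n]\}$, and let $\mathcal V_{k+1}$ consist of the sets in $\mathcal V_k$ and their children.*

Each set has polynomially many tests and children. So $\bigcup_{V\in\mathcal V_d}\mathcal T^+(V)$ has $n^{O(d)}$ members, and it can be computed in polynomial time for fixed $d$.

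**Theorem 4.2** *Let $n$ be sufficiently large in terms of $d$. If some monotone disjunction has error at most $\delta=n^{-\beta-\alpha}$ on $D$, then $\bigcup_{V\in\mathcal V_d}\mathcal T^+(V)$ contains a test that is not balanced.*

**Proof:** Suppose that all the tests are balanced. We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$.

We start by choosing the set of variables. Let $\rho_k=\max_{V\in\mathcal V_k}\mathrm{cov}(V)/|V|^\beta$. By (3),
$$1/n\le n^{-\beta}/4\le\rho_0\le\rho_1\le\dots\le\rho_d\le1.$$
So $\rho_{k+1}\le n^\alpha\rho_k$ for some $k<d$. Let $V\in\mathcal V_k$ attain $\rho_k$, and let $c$ be the power of two with $c\le\mathrm{cov}(V)<2c$. Then $c\ge(|V|/n)^\beta/8\ge1/n$. Writing $\Delta=\delta/c$, we have
$$1/n\le\Delta\le8n^{-\alpha}|V|^{-\beta}\le1.\tag{4}$$

Apply Lemma 3.4 to $(V,c)$, and fix the resulting stage, sets $W_i$ and vector $\lambda$. By the choice of $k$, every child $U$ of $V$ satisfies
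$$\lambda(U)\le\mathrm{cov}(U)\le2n^\alpha c\,\big(|U|/|V|\big)^\beta.\tag{5}$$

We next discard the indices whose mislabeled examples too often lie in few of the relevant sets. Let
$$\zeta=\Delta^{\beta^2/2},\qquad F=\sum_i\lambda_i1_{R_i},\qquad\tau=\frac{\zeta\pi\lambda(V)}{12\delta},\qquad Z=\{x:F(x)\le\tau\}.$$
By (4), $\zeta\ge1/n$, and hence $\gamma\le\zeta\pi/3$. Call $i$ *good* if $\lambda_i>0$ and $Q(R_i\cap Z)\le\zeta\pi/6$. We have
$$\sum_i\lambda_iQ(R_i\cap Z)=\int_ZF\,dQ\le\tau\delta=\zeta\pi\lambda(V)/12,$$
so the good indices carry at least half of $\lambda(V)$. Let $\lambda'$ agree with $\lambda$ on the good indices and be zero elsewhere. Then $\lambda'(V)\ge c/(8L)$.

For $\lambda'$ we can improve on Lemma 3.2.

**Lemma 4.3** *Let $U$ be a level set of some $v_j$, and let $\mu=\lambda'(U)$. Then*
$$\mu^2\lesssim\delta\pi|U|\cdot\Big(\zeta+n^\alpha\zeta^{-1}(\mu/c)^\beta\Big).$$

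**Proof:** Assume that $\mu>0$. There are at most $L$ layers $T_{U,r}$, and they cover $W_i$ for every $i\in U$. Hence one layer $T=T_{U,r}$ satisfies
$$\sum_{\text{good }i\in U}D(W_i\cap T)\ge\mu/L.$$
In particular, $D(T)\ge\mu/L$. Also $r\,D(T)\le\sum_{z\in U}D(R_z)\le\pi|U|$.

Let $U'=\{z\in U:u_T(z)\le\zeta\pi\}$. Suppose first that the indices in $U'$ contribute at least $\mu/(2L)$ to the sum above. Lemma 3.2, applied to $(R_z\cap T)_{z\in U'}$ with $p=\zeta\pi$, gives $(\mu/(2L))^2\le12\delta\zeta\pi|U|$, and we are done.

Otherwise, let $J$ be the set of good indices in $U\setminus U'$. Then $\sum_{i\in J}u_T(i)\ge\mu/(2L)$. For $i\in J$ we have $u_T(i)>\zeta\pi\ge3\gamma$, so (2) and the definition of a good index give
$$Q\big((R_i\cap T)\setminus Z\big)\ge\frac{u_T(i)-\gamma}2-\frac{\zeta\pi}6\ge\frac{u_T(i)}6.$$
Each point of $T$ lies in fewer than $2r$ of the sets $R_i$ with $i\in J$. Summing over $J$ thus yields $Q(T\setminus Z)\ge\mu/(24Lr)$. Since $F>\tau$ outside $Z$,
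$$\langle\lambda,u_T\rangle=\mathbf E_D[F\cdot1_T]\ge\tau\,Q(T\setminus Z)\gtrsim\frac{\zeta\pi c}{\delta}\cdot\frac{\mu\,D(T)}{\pi|U|}.\tag{6}$$

We now bound the same quantity from above. The entries of $u_T$ are at most $\pi$ and add up to at most $A\cdot D(T)$. Its level set at $t$ therefore has size at most $A\cdot D(T)/t$, and it is either empty or a child of $V$. By (1), (5) and $A=4L|V|\pi/c$,
$$\langle\lambda,u_T\rangle\le2n^\alpha c\int_0^\pi\left(\frac{A\cdot D(T)}{t\,|V|}\right)^\beta dt\lesssim n^\alpha c\,\pi\,\big(D(T)/c\big)^\beta.\tag{7}$$
Comparing (6) and (7) gives
$$\mu\,D(T)^{1-\beta}\lesssim n^\alpha\zeta^{-1}\delta\pi|U|\,c^{-\beta}.$$
The claim follows from $D(T)\ge\mu/L$. ∎(Lem. 4.3)

Apply Lemma 3.5 to $\lambda'$. It gives a good index $j$ with $\langle\lambda',v_j\rangle\ge2t_0\lambda'(V)$, where $t_0=\pi^2/(50\delta)$. Let $U_t$ denote the level sets of $v_j$. The values $t<t_0$ contribute at most $t_0\lambda'(V)$ to the first integral in (1), so
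$$\int_{t_0}^\infty\lambda'(U_t)\,dt\ge t_0\lambda'(V)\gtrsim c\pi^2/\delta.\tag{8}$$

The entries of $v_j$ add up to at most $A\pi$. For $t\ge t_0$ we therefore have $|U_t|\le A\pi/t_0=200L\Delta|V|$. By (5), $\lambda'(U_t)/c\lesssim n^\alpha\Delta^\beta$, and so $(\lambda'(U_t)/c)^\beta\lesssim n^\alpha\zeta^2$. Lemma 4.3 now gives
$$\lambda'(U_t)^2\lesssim n^{2\alpha}\zeta\,\delta\pi|U_t|\qquad\text{for all }t\ge t_0.$$
Combining this with (8), (1) and the norm bound in Lemma 3.4, we obtain
$$\frac{c^2\pi^4}{\delta^2}\lesssim n^{2\alpha}\zeta\,\delta\pi\,\|v_j\|_2^2\lesssim n^{2\alpha}\zeta\,\frac{\delta^2\pi^4|V|}{c^2}.$$
By the definition of $\beta$, $\zeta\Delta^4=\Delta^{1/\beta}$. Using (4) and $1/\beta>4$, we conclude that
$$1\lesssim n^{2\alpha}\Delta^{1/\beta}|V|\lesssim n^{2\alpha-\alpha/\beta}\le n^{-2\alpha}.$$
This is false for sufficiently large $n$. ∎

## 5 From Weak to Strong Learning

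It remains to boost the weak learners and to check that the resulting hypothesis generalizes. The conversion is a standard use of smooth boosting [13, 11], and we include it for completeness. We use the clipped additive update with a quadratic potential, as in Feldman [8] and [9, Theorem 4.1].

**Theorem 5.1** *Disjunctions over $\{0,1\}^n$ are efficiently agnostically learnable with factor $O(n^{1/4}\log^{5/4}n)$. For every fixed integer $d\ge2$ they are also efficiently agnostically learnable with factor $O(n^{\beta+1/d})$. In particular, $d=2000$ gives factor $O(n^{0.249})$.*

**Proof:** Take $\delta$ and the list of tests from Theorem 3.6 or from Theorem 4.2. We show how to learn monotone disjunctions with factor $2/\delta$. Let $f$ be an optimal monotone disjunction, with error $\mathrm{OPT}$. We may assume that $1/\epsilon$ is an integer. Let $\eta=\gamma\epsilon/3$.

The algorithm draws $m$ examples. Write $\hat{\mathbf E}$ and $\widehat{\mathrm{err}}$ for averages and errors on this sample. The algorithm maintains a function $\phi:X\to[-1,1]$, initially zero, and repeats the following steps.

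1. Give each example $(x,y)$ the weight $w=|y-\phi(x)|$. If $\hat{\mathbf E}[w]\le\epsilon/3$, stop.
2. Let $D$ be the distribution on the sample proportional to $w$, and compute the list of tests for $D$. If all of them are balanced, stop.
3. Choose a test $T$ and a sign $b\in\{-1,1\}$ with $b\,\mathbf E_D[y\cdot1_T]>\gamma$. Replace $\phi$ by $\phi+b\eta1_T$, clipped to $[-1,1]$.

On stopping, it outputs $h=\mathrm{sign}(\phi)$.

Since $|\phi|\le1$, we have $y-\phi(x)=yw$. Clipping does not increase $|y-\phi(x)|$. Each update therefore reduces $\hat{\mathbf E}[(y-\phi)^2]$ by at least
$$2\eta b\,\hat{\mathbf E}[yw1_T]-\eta^2\ge2\eta\gamma\,\hat{\mathbf E}[w]-\eta^2\ge\eta^2.$$
This quantity is initially 1, so there are at most $\eta^{-2}$ updates.

Every example misclassified by $h$ has $w\ge1$, so $\widehat{\mathrm{err}}(h)\le\hat{\mathbf E}[w]$. If the algorithm stops in step 2, then $\mathrm{err}_D(f)>\delta$. Since $w\le2$, this implies $\delta\,\hat{\mathbf E}[w]<2\,\widehat{\mathrm{err}}(f)$. In either case,
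$$\widehat{\mathrm{err}}(h)\le\max\{\epsilon/3,\ (2/\delta)\,\widehat{\mathrm{err}}(f)\}.\tag{9}$$

We now bound the description length of $h$. All weights are integer multiples of $\eta$. In each round the probabilities under $D$ thus have a common denominator of at most $2m/\eta$. Each test is determined on all of $X$ by:

- the parameters $V$ and $c$, the stage, and the type of the test;
- the numbers $D(R_i\cap R_z)$ and $\theta_i$ from at most $L$ stages;
- a constant number of subsets and elements of $[n]$.

From this description the test can be evaluated in polynomial time. Consequently $h$ is efficiently computable and is described by $O(\eta^{-2}n^2L\log(nm/\eta))$ bits.

By Hoeffding's inequality and a union bound over the descriptions, some $m=\mathrm{poly}(n,1/\epsilon)$ ensures the following with probability at least $2/3$. The true and sample errors differ by at most $\delta\epsilon/6$, both for $f$ and for every hypothesis with such a description. On this event, (9) shows that the error of $h$ is at most $(2/\delta)\,\mathrm{OPT}+\epsilon$. ∎

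**Remark 5.2** *Suppose that every example has at most $k$ ones and that we compete with monotone disjunctions of at most $s$ variables, where $1\le ks\le n$. Then the first algorithm achieves factor $O((ks)^{1/4}\log^{5/4}n)$. Indeed, at the stage chosen in Lemma 3.4 we have $c/(2L)\le D(W)\le s\pi$. So every example lies in at most $k\le4Lks\pi/c$ of the sets $R_z$. Using this bound in place of $A$ when estimating $\mathbf E_D[\sigma]$ replaces $|V|$ by $ks$ in the norm bound, and $n^{1/4}$ by $(ks)^{1/4}$ in Theorem 3.6.*

**Remark 5.3** *Inequality (9) and the bound on the description length hold for every input sample. Suppose that an adversary inspects a sample labeled by a disjunction and replaces a fraction $\nu$ of it by arbitrary examples, as in the nasty noise model [3]. Then $h$ has error at most $(2/\delta+1)\nu+\epsilon/3$ on the original sample. Disjunctions are therefore efficiently learnable to error $\epsilon$ with a corrupted fraction $\nu=\Omega(\epsilon/n^{0.249})$.*

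A $k$-DNF formula is a disjunction of terms chosen from a set of size $O(n^k)$, and each term can be treated as a new variable. Negating the labels exchanges $k$-DNF with $k$-CNF. Theorem 5.1 therefore extends to both classes.

**Corollary 5.4** *For every constant $k$, the classes of $k$-DNF and $k$-CNF formulas are efficiently agnostically learnable with factor $O(n^{0.249k})$. In particular, conjunctions are learnable with factor $O(n^{0.249})$.*
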